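# A Comparison Theorem for Edge Recovery with Kernels of Riesz Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu's lower bound theorem (American J. of Mathematics and Sciences 3, no. 1 (2014)) passes from Riesz to Bessel transforms by comparing kernels pointwise. We determine how far such a comparison goes for binary star-shaped images with a C² edge. Consider a known injective operator whose kernel is merely measurable and, near the diagonal, is comparable to $|x-y|^{\alpha-2}$ within a factor $\Lambda>1$. If $0<\alpha<1$, this determines the order of the minimax mean square error. If $\alpha=1$ and $\Lambda\le3$, the error is $\varepsilon^{2/3+o(1)}$. If $\alpha=1$ and $\Lambda>3$, or if $1<\alpha<2$, it can tend to zero arbitrarily slowly.

**Keywords** Riesz transform; Bessel transform; measurable kernel; edge; minimax error.

**AMS subject classifications** 62G05, 62C20, 45Q05

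## 1. Introduction

In many imaging problems the size of the blurring kernel is easy to estimate, while its spectral properties are not. We study the recovery of an image $f$ from the data

$$Y=Kf+\varepsilon W. \tag{1.1}$$

Here $K$ is a known integral operator, $W$ is Gaussian white noise on $\mathbb R^2$, and $\varepsilon$ is the noise level. For a class $V$ of images, write $\mathcal M_K(\varepsilon,V):=\inf_{\hat f}\sup_{f\in V}E\|\hat f-f\|_2^2$.

For images that are smooth away from a C² edge, Candès and Donoho ([4]) found the rate $\varepsilon^{4/5}$, up to logarithms, when $K$ is the Radon transform. Colonna, Easley, Guo and Labate ([5]) obtained it with shearlets. Hu and Liu ([10]) proved the upper bound $\varepsilon^{4/(3+4\alpha)}\log\varepsilon^{-1}$ for a family containing the Riesz and Bessel transforms of order $\alpha$. Goldenshluger and Zeevi ([8]) treated convex edges under convolution. These upper bounds use an inversion formula or a lower bound on the Fourier transform of the kernel. For jumps in one dimension, where a change of behaviour at order $1/2$ is well known, see [3, 7, 13]. A uniqueness theorem for discontinuity surfaces in singular integral equations is given in [1].

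Hu ([9]) states the lower bound $\varepsilon^{4/(3+4\alpha)}$. Her argument uses only binary star-shaped images, and it reaches the Bessel transform through two facts: the operator is injective, and its kernel is at most $C|x-y|^{\alpha-2}$. This suggests a question. If the comparison is two-sided, do injectivity and size already determine the minimax error?

For C² functions without edges the answer is no, for every $\alpha$: we show that the error can decay arbitrarily slowly. For binary star-shaped images with an edge of bounded curvature, the answer depends on $\alpha$ and on the ratio $\Lambda>1$ of the two comparison constants.

- If $\alpha<1$, the order of the error is the same for all such kernels. It is $\varepsilon^{4/(3+4\alpha)}$ for $\alpha<1/2$, $\varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5}$ for $\alpha=1/2$, and $\varepsilon^{2/(2+\alpha)}$ for $1/2<\alpha<1$.
- If $\alpha=1$, there is a sharp threshold. The error is $\varepsilon^{2/3+o(1)}$ when $\Lambda\le3$, and it can decay arbitrarily slowly when $\Lambda>3$.
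- If $1<\alpha<2$, it can decay arbitrarily slowly for every $\Lambda>1$. Even a convolution kernel can fail to give any power rate.

Our upper bounds use positivity in place of inversion. The difference of two close C² edges cannot change sign quickly, so its contributions near the singularity of the kernel add up. The threshold marks the point at which distant contributions can cancel them.

The theorem also shows where the exponent of [9] is correct for binary images. The perturbations in [9] have second derivatives of order $m^{2\alpha/(2\alpha+1)}$, so they leave every class with a fixed curvature bound. On our class the bound stated there is true and sharp for $\alpha<1/2$, and it is too large for $1/2\le\alpha\le1$. We claim no upper bound for images with variable grey levels.

## 2. Main Theorem

We first define the images and the operators. Let $D$ be the closed unit disc, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $e_\theta=(\cos\theta,\sin\theta)$. Angular differences $s$ are taken in $[-\pi,\pi]$.

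**Definition 1** Fix $A>0$. Let $\mathcal R$ be the set of $\rho:\mathbb T\to[\frac14,\frac34]$ such that $\rho'$ is Lipschitz and $|\rho''|\le A$. Put

$$f_\rho(re_\theta)=1_{\{r\le\rho(\theta)\}},\qquad \mathcal S(A)=\{f_\rho:\rho\in\mathcal R\}.$$

Let $\mathcal C(A)$ be the set of functions supported in $D$ with C² norm at most $A$.

All our lower bounds use smooth edges, so one may equally require $\rho\in C^2$.

**Definition 2** Let $0<\alpha<2$ and $\Lambda\ge1$. The class $\mathcal K(\alpha,\Lambda)$ consists of the injective operators

$$K:L^2(D)\to L^2(\mathbb R^2),\qquad Kf(x)=\int_Dk(x,y)f(y)\,dy,$$

where $k$ is real and measurable and, for some $b,d_0>0$ and $\Gamma\in L^2\cap L^\infty(\mathbb R^2)$,

$$b|x-y|^{\alpha-2}\le k(x,y)\le\Lambda b|x-y|^{\alpha-2}\quad(|x-y|\le d_0),\qquad |k(x,y)|\le\Gamma(x)\quad(|x-y|>d_0).$$

For convolution kernels injectivity is automatic, since the Fourier transform of $f\in L^2(D)$ is analytic. In particular, the Riesz transform belongs to $\mathcal K(\alpha,1)$ when $\alpha<1$.

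The Bessel kernel $G=G_\alpha$ has Fourier transform $(1+|\xi|^2)^{-\alpha/2}$. We use the following standard properties ([14]). It is positive and decays exponentially, $|x|^{2-\alpha}G(x)$ has a positive limit at $0$, and $\log G$ is uniformly continuous outside each neighbourhood of $0$. Also $G_1(x)=e^{-|x|}/(2\pi|x|)$. Thus the Bessel transform belongs to $\mathcal K(\alpha,\Lambda)$ for every $\Lambda>1$.

Constants $c,C>0$ may depend on $A$ and $K$, and $X\sim X'$ means $cX'\le X\le CX'$. For $0<\alpha\le1$ define $\Phi$ and $\delta_\alpha$ as follows.

| | $\alpha<\frac12$ | $\alpha=\frac12$ | $\frac12<\alpha<1$ | $\alpha=1$ |
|---|---|---|---|---|
| $\Phi(\delta)$ | $\delta^{1+2\alpha}$ | $\delta^2\log\delta^{-1}$ | $\delta^{3/2+\alpha}$ | $\delta^{5/2}\log\delta^{-1}$ |
| $\delta_\alpha(\varepsilon)$ | $\varepsilon^{4/(3+4\alpha)}$ | $(\varepsilon^2/\log\varepsilon^{-1})^{2/5}$ | $\varepsilon^{2/(2+\alpha)}$ | $(\varepsilon^2/\log\varepsilon^{-1})^{1/3}$ |

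In each case $\delta_\alpha^{1/2}\Phi(\delta_\alpha)\sim\varepsilon^2$.

For a given $K\in\mathcal K(\alpha,\Lambda)$ we may divide the data by $b$. Then, on $D\times D$,

$$k(x,y)=\omega(x,y)|x-y|^{\alpha-2}+k_0(x,y),\qquad 1\le\omega\le\Lambda,\quad |k_0|\le C. \tag{2.1}$$

We often use that $|re_\theta-r'e_{\theta+s}|\sim|s|+|r-r'|$ for $\frac18\le r,r'\le1$. For $\rho,\sigma\in\mathcal R$ we always write

$$h=\sigma-\rho,\qquad u=f_\sigma-f_\rho,\qquad\text{so that}\quad\|u\|_2^2\sim\|h\|_1 .$$

The proof of the theorem needs eight lemmas. The first collects three known results.

**Lemma 1** (a) (Assouad's lemma; [4], [15, Section 2.7].) Let $\psi_1,\dots,\psi_m$ be orthogonal with equal norms, and let $\|K\psi_j\|_2\le\varepsilon$. If $f_0+\sum\xi_j\psi_j\in V$ for all $\xi\in\{0,1\}^m$, then $\mathcal M_K(\varepsilon,V)\ge c_*m\|\psi_1\|_2^2$, where $c_*>0$ is absolute.

(b) ([11]) For $0<\delta<1$, the set $\mathcal R$ contains a $\delta$-net for the uniform norm with at most $\exp(C\delta^{-1/2})$ elements.

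(c) (Sudakov's inequality; [12, Theorem 3.18].) Let $T$ be a Hilbert–Schmidt operator. If the image of the unit ball under $T$ contains $N$ points at mutual distances at least $a$, then $a^2\log N\le C\|T\|_{HS}^2$ with $C$ absolute.

**Lemma 2** For $\rho,\sigma\in\mathcal R$,

$$\|h\|_\infty\le C\|h\|_1^{2/3},\quad \|h'\|_\infty\le C\|h\|_1^{1/3},\quad \|h'\|_2^2\le C\|h\|_1,\quad \|h'\|_4^2\le C\|h\|_2 .$$

Moreover, for $K\in\mathcal K(\alpha,\Lambda)$ and $H_0>0$, one has $\inf\{\|Ku\|_2:\|h\|_1\ge H_0\}>0$.

**Proof.** At a maximum of $|h|$ we have $h'=0$. Hence $|h|\ge\|h\|_\infty/2$ on an interval of length $c\|h\|_\infty^{1/2}$, which gives the first bound. The second follows from Landau's inequality $\|h'\|_\infty^2\le C\|h\|_\infty\|h''\|_\infty$. The other two follow from $\int h'^2=-\int hh''$ and

$$\int h'^4=-3\int hh'^2h''\le6A\|h\|_2\|h'\|_4^2 .$$

The last assertion holds because $\mathcal R$ is compact in the uniform norm and $K$ is bounded and injective. ∎

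For $q\in\{2,\infty\}$, let $V_q(\delta)$ be the set of functions $v$ supported in $\Omega=\{\frac14\le|y|\le\frac34\}$ with

$$|v|\le1,\qquad \|[v]\|_{L^q(\mathbb T)}\le\delta,\qquad\text{where }[v](\theta)=\int|v(re_\theta)|\,dr .$$

This set is convex and symmetric, and it contains $u$ when $\|h\|_q\le\delta$. Define

$$d_{q,\delta}(\rho,\sigma)=\inf\{\|K(u+v)\|_2:\ v\in2V_q(\delta)\}.$$

The next lemma combines the classical test between convex sets of Gaussian means (see [6]) with the Le Cam–Birgé construction of estimators from tests (see [2]).

**Lemma 3** Let $\mathcal N\subset\mathcal R$ be finite and let $z>0$. There is an estimator $\hat\rho\in\mathcal N$ with the following property. If $f=f_\rho$, $\rho_*\in\mathcal N$ and $\|\rho-\rho_*\|_q\le\delta$, then

$$P\big(d_{q,\delta}(\hat\rho,\rho_*)>z\big)\le|\mathcal N|\,e^{-z^2/(8\varepsilon^2)}.$$

**Proof.** Suppose $\rho_1,\rho_2\in\mathcal N$ and $d_{q,\delta}(\rho_1,\rho_2)>z$. The convex sets $K(f_{\rho_i}+V_q(\delta))$ are at distance greater than $z$, so their projections on some unit vector $\phi$ are separated by a gap of length $z$. Choose between $\rho_1$ and $\rho_2$ by comparing $\langle Y,\phi\rangle$ with the midpoint of the gap.

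Let $\hat\rho$ be the first element that loses no such comparison, or a fixed element if there is none. Each comparison involving $\rho_*$ is lost by $\rho_*$ with probability at most $e^{-z^2/(8\varepsilon^2)}$. If $\rho_*$ loses none, then $\hat\rho$ was not compared with it. ∎

We examine the data in thin layers along a curve. For $\rho_0\in\mathcal R$ and $0<t\le\frac18$, put

$$Sg(\theta)=\frac1t\int_t^{2t}g\big((\rho_0(\theta)+a)e_\theta\big)\,da .$$

By the Cauchy–Schwarz inequality,

$$\|Sg\|_2^2\le\frac Ct\int_{\{t\le r-\rho_0(\theta)\le2t\}}g^2 . \tag{2.2}$$

**Lemma 4** Let $K\in\mathcal K(\alpha,\Lambda)$ and $v\in V_q(\delta)$. Then $\|Kv\|_2\le C\delta^{1/2}$. If $\alpha<1$ and $q=\infty$, then $|Kv|\le C\delta^\alpha$ on $\Omega$ and $\|SKv\|_\infty\le C\delta t^{\alpha-1}$. If $\alpha=1$ and $q=2$, then $\|SKv\|_2\le C\delta\log t^{-1}$.

**Proof.** The first bound follows from $\|v\|_2^2\le C\delta$. Put $w_t(s)=t^{-1}\int_0^t(|s|+a)^{\alpha-2}da$. Then $\|w_t\|_1$ is at most $Ct^{\alpha-1}$ if $\alpha<1$, and at most $C\log t^{-1}$ if $\alpha=1$.

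Rearrangement in the radial variable gives $|SKv|\le Cw_t*[v]$. For $q=\infty$ it also gives $|Kv|\le C\delta\|w_\delta\|_1$ on $\Omega$. Young's inequality finishes the proof. ∎

**Lemma 5** Let $\alpha<1$ and $K\in\mathcal K(\alpha,\Lambda)$. There is $C_1\ge1$ such that, for all small $\delta$,

$$\|h\|_1\ge C_1\delta\quad\Longrightarrow\quad d_{\infty,\delta}(\rho,\sigma)^2\ge c\,\Phi(\delta).$$

**Proof.** Put $H=\|h\|_1$ and let $v\in2V_\infty(\delta)$. By Lemmas 2 and 4 we may assume that $H$ is smaller than any fixed constant. Since $\Phi$ increases near $0$, it is enough to show $\|K(u+v)\|_2^2\ge c\Phi(H)$.

First let $\alpha<\frac12$, and put $J=\int|h|^{1+\alpha}\ge cH^{1+\alpha}$. By (2.1),

$$\langle Ku,u\rangle\ge\iint\frac{|u(x)u(y)|}{|x-y|^{2-\alpha}}\,dx\,dy-(1+\Lambda)\iint_{u(x)u(y)<0}\frac{dx\,dy}{|x-y|^{2-\alpha}}-CH^2 .$$

We have $\|h'\|_\infty\le\frac12$. So if $x=re_\theta$ and $u(x)\ne0$, the set $\{u\ne0\}$ has area at least $ch(\theta)^2$ within distance $C|h(\theta)|$ of $x$. Hence the first integral is at least $cJ$.

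If $h(\theta)h(\theta+s)<0$, both $|h(\theta)|$ and $|h(\theta+s)|$ are at most $|s|\,\|h'\|_\infty$. By symmetry, the second integral is therefore at most

$$C\int h(\theta)^2\int_{|s|\ge|h(\theta)|/\|h'\|_\infty}|s|^{\alpha-2}\,ds\,d\theta\le C\|h'\|_\infty^{1-\alpha}J .$$

For small $H$ and large $C_1$, Lemmas 2 and 4 now give

$$\langle K(u+v),u\rangle\ge cH^{1+\alpha}-C\delta^\alpha H\ge\tfrac c2H^{1+\alpha}.$$

Dividing by $\|u\|_2\le CH^{1/2}$ proves the claim.

Next let $\frac12\le\alpha<1$. Take $\rho_0=\rho$ and $H^{2/3}\le t\le c_1H^{1/2}$. We integrate $SKu$ against $\operatorname{sgn}h$, with $\operatorname{sgn}0=1$, and split the kernel as before.

Since $\|h\|_\infty\le Ct$, the pairs with $|s|\le t$ have $|x-y|\le Ct$. They contribute at least $cHt^{\alpha-1}$ to the positive term. Where the signs differ, $|h(\theta+s)|\le|h(\theta+s)-h(\theta)|$. Also $\|h(\cdot+s)-h\|_1\le C\min(H,|s|H^{1/2})$ by Lemma 2. Thus

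$$\|SKu\|_1\ge cHt^{\alpha-1}-C\int\min(H,|s|H^{1/2})|s|^{\alpha-2}ds-CH\ge cHt^{\alpha-1}-CH^{(1+\alpha)/2}.$$

For small $c_1$ and large $C_1$, Lemma 4 yields $\|SK(u+v)\|_1\ge cHt^{\alpha-1}$. By (2.2), the layer belonging to $t$ contributes at least $cH^2t^{2\alpha-1}$ to $\|K(u+v)\|_2^2$. For dyadic $t$ these layers do not overlap, and their contributions add up to at least $c\Phi(H)$. ∎

At $\alpha=1$ the positive and negative terms have the same order, and their constants must be compared. Let $F_Lu(\theta)$ be the part of $SKu(\theta)$ that comes from the points $y=r'e_{\theta+s}$ with $|s|>L$. Thus $F_L:L^2(\Omega)\to L^2(\mathbb T)$ is linear, and $F_\pi=0$.

**Lemma 6** Let $K\in\mathcal K(1,3)$. There are $c_0\in(0,1)$ and $R_0\in(0,c_0^2)$ with the following property. Let $0<R\le R_0$, and let $\rho_0,\rho,\sigma\in\mathcal R$ satisfy $\|\rho-\rho_0\|_2\le2R$ and $R\le\|h\|_2\le4R$. Then

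$$\|SKu-F_Lu\|_2\ge cR$$

in each of the cases

(a) $R^{1/2}\le L\le c_0$ and $t=c_0R/L$;

(b) $L=\pi$ and $t=R$.

**Proof.** In both cases $R\le t\le R^{1/2}\le L$. The constants in this proof do not depend on $c_0$. Let $M$ be the uncentred Hardy–Littlewood maximal operator, and put

$$H=\|h\|_2,\qquad h^*=M(h'),\qquad \tau=t+|\rho-\rho_0|+|h| .$$

Write $h_s=h(\theta+s)$ and $\tau_s=\tau(\theta+s)$. Then $|h_s-h|\le|s|h^*$, and $\tau$ is Lipschitz with constant $C$. Lemma 2 and the maximal theorem give $\|\tau h^*\|_2\le CtR^{1/2}+CR\le CR$. Hence

$$\|\tau\|_2\le Ct,\qquad \|\tau\|_\infty\le t+CR^{2/3},\qquad \int\tau|h|h^*\le CH^2 . \tag{2.3}$$

Let $\gamma(\theta)=\rho(\theta)e_\theta$ and $p=|\gamma'|/\rho$, so that $1\le p\le C$. It suffices to prove

$$I:=\int p\,h\,(SKu-F_Lu)\,d\theta\ge H^2 .$$

*Step 1: reduction to one dimension.* Let $Z(\theta,s)$ be the mean of $r'\omega(x,y)/|x-y|$, where $x=(\rho_0(\theta)+a)e_\theta$ with $t\le a\le2t$, and $y=r'e_{\theta+s}$ with $r'$ between $\rho(\theta+s)$ and $\sigma(\theta+s)$. Let $Z_0$ be the same mean with $\omega=1$. Then $Z_0\le Z\le3Z_0\le C/|s|$, and

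$$I=\iint_{|s|\le L}pZ\,hh_s\,ds\,d\theta+O(H^2).$$

Where $hh_s<0$ we have $|h_s|\le|s|h^*$, so the integrand is always at least $-C|h|h^*$. By (2.3), the range $|s|\le\tau$ contributes at least $-CH^2$.

On the range $|s|>\tau$ we use

$$Z\,hh_s\ge Z_0Q,\qquad Q:=2hh_s-|hh_s| .$$

This is the place where the constant $3$ enters. We have

$$|x-y|=|\gamma'(\theta)||s|+O(s^2+\tau+\tau_s),\qquad |x-y|\ge c|s|,\qquad r'=\rho(\theta)+O(|s|+\tau_s).$$

Consequently

$$\big|pZ_0-|s|^{-1}\big|\le C+C(\tau+\tau_s)s^{-2}.$$

On this range also $|s|\ge c\tau_s$. By symmetry, the error made in replacing $pZ_0$ by $|s|^{-1}$ is at most

$$CH^2+C\int|h|\int_{|s|\ge c\tau}\frac{\tau|h_s|}{s^2}\,ds\,d\theta\le CH^2+C\int|h|\,Mh\le CH^2 .$$

We now add and subtract the range $t\le|s|\le\min(\tau,L)$. Since $Q\le h^2+|s||h|h^*$, (2.3) gives

$$I\ge\iint_{t\le|s|\le L}\frac Q{|s|}\,ds\,d\theta-2\int h^2\log\frac\tau t-CH^2 . \tag{2.4}$$

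*Step 2: decomposition into scales.* Consider $\kappa(s)=2\int_t^L(1-|s|/\ell)_+\ell^{-2}d\ell$. It equals $|s|^{-1}-2/L+|s|/L^2$ for $t\le|s|\le L$, is at most $2/t$ for $|s|<t$, and vanishes for $|s|>L$. So it differs from $|s|^{-1}1_{\{t\le|s|\le L\}}$ by a function of bounded $L^1$ norm.

Put $T_\ell g(\theta)=\ell^{-1}\int_0^\ell g(\theta+s)\,ds$. The double integral in (2.4) then equals

$$2\int_t^L\big(2\|T_\ell h\|_2^2-H^2+U(\ell)\big)\frac{d\ell}\ell+O(H^2),\qquad U(\ell):=H^2-\|T_\ell|h|\|_2^2\ge0 .$$

Where $h\ne0$, put $\lambda=\min(L,|h|/h^*)$. From $|T_\ell h-h|\le\ell h^*/2$ we get $(T_\ell h)^2\ge h^2(1-\ell/\lambda)_+$. Hence

$$\int_t^L(T_\ell h)^2\,\frac{d\ell}\ell\ge h^2\Big(\log\frac\lambda t-1\Big).$$

Substitution in (2.4) gives

$$\frac I2\ge-\int h^2\log\frac{L\tau}{\lambda^2}+\int_t^LU(\ell)\frac{d\ell}\ell-CH^2 .$$

Let $\vartheta=\|h'\|_4^2/H$, which is bounded by Lemma 2. By (2.3) and the maximal theorem in $L^4$,

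$$\int h^2\frac{L\tau}{\lambda^2}\le L\|\tau\|_2\|h^*\|_4^2+\frac{H^2\|\tau\|_\infty}L\le CH^2\Big(\frac{Lt}R\vartheta+\frac{t+R^{2/3}}L\Big).$$

Jensen's inequality for the probability measure $h^2d\theta/H^2$ therefore yields

$$\frac I{2H^2}\ge-\log\Big(\frac{Lt}R\vartheta+\frac{t+R^{2/3}}L\Big)+\frac1{H^2}\int_t^LU(\ell)\frac{d\ell}\ell-C . \tag{2.5}$$

In case (a) the argument of the logarithm is at most $Cc_0+R^{1/6}$. Choosing $c_0$ and $R_0$ small proves this case.

*Step 3: case (b).* We claim that

$$U(\ell)\ge c\|h'\|_4^4\qquad\text{for }\ \|h'\|_\infty/A\le\ell\le\pi . \tag{2.6}$$

To each point at which $\beta:=|h'|>0$, attach the interval $J$ of length $\beta/(2A)$ centred there. Then $|h'|\ge\beta/2$ on $J$, and $|h'|\le4\beta$ on the concentric interval $5J$. In particular $h$ is monotone on $J$. For any constant $a$, the inequality $\big||h|-a\big|\le\beta|J|/16$ can thus hold on at most half of $J$. It follows that

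$$\int_J(|h|-a)^2\ge c\beta^5\ge c\int_{5J}h'^4 .$$

By Vitali's covering lemma there are disjoint such intervals $J_i$ for which the $5J_i$ cover $\{h'\ne0\}$. Moreover,

$$U(\ell)=\int_{\mathbb T}\frac1\ell\,\min_a\int_\theta^{\theta+\ell}(|h|-a)^2\;d\theta .$$

Since $\ell\ge2|J_i|$, each $J_i$ lies in $[\theta,\theta+\ell]$ for a set of $\theta$ of measure at least $\ell/2$. This proves (2.6).

As $\|h'\|_\infty\le CR^{1/3}$, in case (b) the inequalities (2.5) and (2.6) give

$$\frac I{2H^2}\ge-\log(\vartheta+R^{2/3})+c\vartheta^2\log R^{-1}-C .$$

The right side tends to infinity as $R\to0$, uniformly in $\vartheta\in[0,C]$. Indeed, the first term is large if $\vartheta\le(\log R^{-1})^{-1/4}$, and the second is large otherwise. ∎

**Lemma 7** Let $K\in\mathcal K(1,3)$, let $\delta$ be small, and put $\mu=\log\delta^{-1}$. For $\delta^{1/2}\le L\le1$ and $\hat\rho\in\mathcal R$, the set

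$$\mathcal B=\{\rho\in\mathcal R:\ d_{2,\delta}(\rho,\hat\rho)^2\le\delta^3/L\}$$

can be covered by $\exp(C\mu^2/L)$ balls of $L^2(\mathbb T)$ with radius $\mu^2\delta$ and centres in $\mathcal R$. If $L=1$, one ball suffices.

**Proof.** For $\rho,\sigma\in\mathcal B$ there is $v\in4V_2(\delta)$ with $\|K(u+v)\|_2\le3(\delta^3/L)^{1/2}$. By Lemmas 4 and 2, the diameter of $\mathcal B$ is at most $R_0$ when $\delta$ is small. By (2.2) and Lemma 4,

$$\|SKu\|_2\le C\mu\delta\qquad\text{whenever } t\ge\delta\text{ and }Lt\ge c_0\delta . \tag{2.7}$$

Suppose $L=1$ and $R:=\|h\|_2\ge\mu^2\delta$. Then (2.7) contradicts Lemma 6(b) with $\rho_0=\rho$. This proves the last assertion.

For general $L$, fix $\mu^2\delta\le R\le R_0$ and $\rho_0\in\mathcal R$. Let $\rho_1,\dots,\rho_N\in\mathcal B$ lie within $2R$ of $\rho_0$ and have mutual distances greater than $R$. Take $L'=\max(c_0L,R^{1/2})$ and $t=c_0R/L'$. Then $t\ge R$ and $Lt=\min(R,c_0LR^{1/2})\ge c_0\delta$.

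Put $u_i=f_{\rho_i}-f_{\rho_0}$. By (2.7) and Lemma 6(a), the functions $F_{L'}u_i$ have mutual distances at least $cR$. With the weight $w(re_\theta)=R+|r-\rho_0(\theta)|$ we have

$$\int_\Omega wu_i^2\le C\int\big(R|\rho_i-\rho_0|+|\rho_i-\rho_0|^2\big)\le CR^2 .$$

The kernel of $F_{L'}$ is bounded by $C|s|^{-1}1_{\{|s|>L'\}}$. Hence

$$\|F_{L'}w^{-1/2}\|_{HS}^2\le\frac C{L'}\int_\Omega\frac1w\le\frac{C\mu}L .$$

Lemma 1(c) gives $\log N\le C\mu/L$. Thus the part of $\mathcal B$ in a ball of radius $2R$ is covered by $\exp(C\mu/L)$ balls of radius $R$. Apply this successively to the $O(\mu)$ radii $R=2^j\mu^2\delta\le R_0$, $j\ge0$, starting with the largest. ∎

The last lemma prepares the examples. Call a bounded nonzero function $u$ supported in $D$ *$\Lambda'$-balanced* if the functions $P^\pm=G_\alpha*u^\pm$ satisfy $P^\pm\le\Lambda'P^\mp$ on all of $\mathbb R^2$. Here $u^\pm$ are the positive and negative parts of $u$.

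**Lemma 8** (a) Suppose that $\alpha=1$ and $\Lambda'>3$, or that $1<\alpha<2$ and $\Lambda'>1$. For each constant $R\in(\frac14,\frac34)$ there are smooth $\sigma\in\mathcal R$, arbitrarily close to $R$ in the uniform norm, such that $f_\sigma-f_R$ is $\Lambda'$-balanced.

(b) Let $0<\alpha<2$ and $\Lambda'>1$. Let $\chi\ge0$ be smooth, nonzero and supported in $D$. Then $\chi(y)\cos my_1$ is $\Lambda'$-balanced for large $m$.

**Proof.** (a) Take a smooth $\varphi\ne0$ with $|\varphi|\le1$ and $\varphi(\theta+\pi)=-\varphi(\theta)$. Let $\nu$ be the common mean of $\varphi^+$ and $\varphi^-$. If $\alpha=1$, choose $\varphi$ so close to a square wave that $1+1/\nu<\Lambda'$. Put $\sigma=R+\delta\varphi(m\theta)$ with $\delta=cm^{-2}$. For a small fixed $c$, this function belongs to $\mathcal R$ for all large integers $m$.

The map $(R+a)e_\theta\mapsto(R-a)e_{\theta+\pi/m}$ interchanges $\{u=1\}$ and $\{u=-1\}$, up to null sets. It moves their points by $O(1/m)$, and its Jacobian has modulus $1+O(\delta)$. So, for fixed $d_1\in(0,\frac1{16})$, the part of $P^\pm(x)$ coming from $|x-y|\ge d_1$ is at most $(1+o(1))P^\mp(x)$ as $m\to\infty$, uniformly in $x$.

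Let $\alpha>1$. The remaining part is at most $C\delta d_1^{\alpha-1}$, and it vanishes for $|x|>2$. For $|x|\le2$ we have $P^\mp(x)\ge c\delta$. It is enough to take $d_1$ small and then $m$ large.

Let $\alpha=1$. It remains to treat $x=(R\pm d)e_\theta$ with $0\le d\le2d_1$. The points $y=r'e_{\theta+s}$ with $|s|\le d+\delta$ contribute $O(\delta)$ to $P^\pm(x)$. For the other points of the support,

$$2\pi r'G_1(x-y)=|s|^{-1}+O\big(1+(d+\delta)s^{-2}\big).$$

Hence

$$\frac{2\pi}\delta P^\pm(x)=\int_{d+\delta\le|s|\le\pi}\varphi^\pm(m\theta+ms)\frac{ds}{|s|}+O(1).$$

Put $l=-\log(d+1/m)$. A primitive of $\varphi^\pm(m\,\cdot)-\nu$ is $O(1/m)$, so integration by parts shows that the range $|s|\ge d+1/m$ contributes $2\nu l+O(1)$. The rest is nonnegative and at most

$$2\log\frac{d+1/m}{d+\delta}\le2l+C,$$

because $(d+1/m)^2\le C(d+\delta)$. Therefore

$$\frac{P^\pm(x)}{P^\mp(x)}\le\frac{(\nu+1)l+C}{\nu l-C}<\Lambda'$$

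when $d_1$ is small and $m$ is large.

(b) The probability densities $G(x-\cdot)\chi/(G*\chi)(x)$, $x\in\mathbb R^2$, form a relatively compact subset of $L^1(D)$. For $|x|\le2$ this follows from the continuity of translations in $L^1$, and for $|x|>2$ from the Arzelà–Ascoli theorem. The Riemann–Lebesgue lemma holds uniformly on such a set. Using $|\cos|\ge\cos^2$, we obtain uniformly in $x$

$$|P^+-P^-|=o(1)\,G*\chi,\qquad P^++P^-\ge\big(\tfrac12-o(1)\big)\,G*\chi .\qquad∎$$

We can now state the main result.

**Theorem** Let $A>0$.

(i) If $0<\alpha<1$ and $\Lambda\ge1$, then every $K\in\mathcal K(\alpha,\Lambda)$ satisfies

$$\mathcal M_K(\varepsilon,\mathcal S(A))\sim\delta_\alpha(\varepsilon)\qquad(\varepsilon\to0).$$

(ii) If $1\le\Lambda\le3$, then every $K\in\mathcal K(1,\Lambda)$ satisfies, for each $\eta>0$,

$$c\,\varepsilon^{2/3}(\log\varepsilon^{-1})^{-1/3}\le\mathcal M_K(\varepsilon,\mathcal S(A))\le C_\eta\,\varepsilon^{2/3-\eta}\qquad(\varepsilon\to0).$$

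(iii) Suppose that $\alpha=1$ and $\Lambda>3$, or that $1<\alpha<2$ and $\Lambda>1$. Let $\Psi$ be any positive function with $\Psi(\varepsilon)\to0$ as $\varepsilon\to0$. Then there is $K\in\mathcal K(\alpha,\Lambda)$, with $G_\alpha(x-y)\le k(x,y)\le\Lambda G_\alpha(x-y)$ everywhere, such that

$$\mathcal M_K(\varepsilon,\mathcal S(A))\ge\Psi(\varepsilon)\qquad\text{for all small }\varepsilon .$$

With $\mathcal C(A)$ in place of $\mathcal S(A)$, this holds for all $0<\alpha<2$ and $\Lambda>1$.

(iv) If $1<\alpha<2$ and $\Lambda>1$, there is a convolution operator $K\in\mathcal K(\alpha,\Lambda)$ such that

$$\limsup_{\varepsilon\to0}\varepsilon^{-\eta}\mathcal M_K(\varepsilon,\mathcal S(A))=\infty\qquad\text{for every }\eta>0 .$$

**Proof.** *Lower bounds in (i) and (ii).* We use the hypercube of [4]. Let $\varphi\ne0$ be smooth and supported in $(0,2\pi)$, with $0\le\varphi\le1$, and let $\delta=cm^{-2}$. For small $c$, the functions

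$$\tfrac12+\delta\sum_{j=0}^{m-1}\xi_j\varphi(m\theta-2\pi j),\qquad\xi\in\{0,1\}^m,$$

belong to $\mathcal R$. Their images are $f_{1/2}+\sum\xi_j\psi_j$, where the $\psi_j$ are indicators of disjoint congruent sets. Each set has area $\sim\delta^{3/2}$ and diameter $O(\delta^{1/2})$, and it meets a disc of radius $d$ in area at most $Cd\min(d,\delta)$.

By Definition 2, $\int|k(x,y)k(x,y')|\,dx\le CE(|y-y'|)$, where $E(d)=d^{2\alpha-2}$ for $\alpha<1$ and $E(d)=\log(4/d)$ for $\alpha=1$. Summing over dyadic $d\le C\delta^{1/2}$, we find

$$\|K\psi_j\|_2^2\le C\delta^{3/2}\sum_d d\min(d,\delta)E(d)\le C\delta^{1/2}\Phi(\delta).$$

We can therefore choose $m$ so that $\delta\sim\delta_\alpha(\varepsilon)$ and $\|K\psi_j\|_2\le\varepsilon$. Lemma 1(a) gives $\mathcal M_K\ge cm\delta^{3/2}\ge c\delta_\alpha(\varepsilon)$.

*Upper bound in (i).* Let $\delta=C_2\delta_\alpha(\varepsilon)$ and let $\mathcal N$ be the net of Lemma 1(b). Apply Lemma 3 with $q=\infty$ and with $z^2$ equal to half the lower bound in Lemma 5. Then $\|\hat\rho-\rho\|_1\le(C_1+2\pi)\delta$, except on an event of probability at most

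$$\exp\big(C\delta^{-1/2}-c\Phi(\delta)\varepsilon^{-2}\big).$$

For large $C_2$ and small $\varepsilon$ this is at most $\exp(-\delta^{-1/2})$. The loss is bounded, so $E\|f_{\hat\rho}-f_\rho\|_2^2\le C\delta$.

*Upper bound in (ii).* We shorten a list of candidates in $n$ stages, where $n$ is fixed. Draw auxiliary independent white noises $W_1,\dots,W_n$, with average $\bar W$. Then $Y_i=Y+\varepsilon\sqrt n\,(W_i-\bar W)$ are independent observations of the form (1.1) with noise level $\varepsilon\sqrt n$. Put

$$\delta=\varepsilon^{2/(3+1/n)},\quad\mu=\log\delta^{-1},\quad a_i=(1+\mu^2)^i\delta,\quad L_i=\delta^{(1-i/n)/2}\qquad(0\le i\le n).$$

We construct lists $\mathcal N_i\subset\mathcal R$ that depend only on $Y_1,\dots,Y_i$ and satisfy $\log|\mathcal N_i|\le C\mu^2/L_i$. Call $\mathcal N_i$ correct if it has an element within $L^2$ distance $a_i$ of the true $\rho$. Lemma 1(b) provides a correct list $\mathcal N_0$.

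At stage $i\ge1$, apply Lemma 3 to $Y_i$ and $\mathcal N_{i-1}$, with $q=2$, radius $a_{i-1}$ and $z^2=a_{i-1}^3/L_i$. Then apply Lemma 7 to the resulting $\hat\rho$, with $a_{i-1}$ and $L_i$ in place of $\delta$ and $L$. This is allowed since $L_i\ge a_{i-1}^{1/2}$ for small $\varepsilon$. Let $\mathcal N_i$ be the set of centres of the covering.

If $\mathcal N_{i-1}$ is correct, then so is $\mathcal N_i$, except with conditional probability at most

$$\exp\Big(\frac{C\mu^2}{L_{i-1}}-\frac{\delta^3}{8n\varepsilon^2L_i}\Big)=\exp\Big(\frac1{L_{i-1}}\Big(C\mu^2-\frac{\delta^{-1/(2n)}}{8n}\Big)\Big).$$

This is at most $\delta$ for small $\varepsilon$. Since $L_n=1$, the last list has one element. Its image has mean square error at most $C_n\mu^{2n}\delta$, and averaging over the auxiliary noises does not increase this error. Taking $n$ large proves (ii).

*Proof of (iii).* Choose $\Lambda'<\Lambda''<\Lambda$ with $\Lambda'$ admissible in Lemma 8. For $\mathcal S(A)$, apply Lemma 8(a) in a sequence of disjoint annuli. For $\mathcal C(A)$, apply Lemma 8(b) in a sequence of disjoint discs and multiply by small constants. In either case we obtain $\Lambda'$-balanced functions $u_n$ with disjoint supports, each a difference of two members of the class.

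Let $P_n^\pm=G*u_n^\pm$, and define

$$k_1(x,y)=G(x-y)\,\frac{\max(P_n^+(x),P_n^-(x))}{P_n^\pm(x)}\qquad\text{if }\pm u_n(y)>0 .$$

For all other $y$ put $k_1(x,y)=G(x-y)$. Then $G\le k_1\le\Lambda'G$, and $\int k_1(x,y)u_n(y)\,dy=0$ for every $x$ and $n$.

We now make the operator injective. Fix $x_0=(3,0)$ and $\beta>1$ with $\beta^2\Lambda'<\Lambda''$. Choose disjoint open discs $D_1,D_2$ so near $x_0$ that $\beta^{-1}\le G(x-y)/G(x_0-y)\le\beta$ for $x\in D_1\cup D_2$ and $y\in D$. Set

$$k(x,y)=\begin{cases}\beta k_1(x_0,y),&x\in D_1,\\ \beta k_1(x_0,y)+\zeta(y)e^{x\cdot y},&x\in D_2,\\ k_1(x,y),&\text{otherwise.}\end{cases}$$

Here $\zeta$ is a positive measurable function equal to a constant $\zeta_n$ on $\{u_n\ne0\}$. If $\sup\zeta$ is small, then $G\le k\le\Lambda''G$, which implies the bounds in Definition 2.

If $Kf=0$, comparison of $D_1$ and $D_2$ shows that the Laplace transform of $\zeta f$ vanishes on $D_2$. Hence $f=0$, and so $K\in\mathcal K(\alpha,\Lambda)$. Moreover $\|Ku_n\|_2\le C\zeta_n\|u_n\|_1$, with $C$ independent of $\zeta$.

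Choose $\varepsilon_n\downarrow0$ such that $\Psi(\varepsilon)\le c_*\|u_n\|_2^2$ for $\varepsilon\le\varepsilon_n$. Then choose $\zeta_n$ so small that $\|Ku_n\|_2\le\varepsilon_{n+1}$. For $\varepsilon_{n+1}\le\varepsilon\le\varepsilon_n$, Lemma 1(a) with $m=1$ gives $\mathcal M_K\ge c_*\|u_n\|_2^2\ge\Psi(\varepsilon)$.

*Proof of (iv).* Fix an integer $n\ge1$ and $0<a<\frac1{100}$. Let $\chi\ne0$ be smooth and supported in $(-a,a)$, and put

$$\gamma(s)=(\tfrac14-s^2)^{1/2},\qquad g(s)=m^{-3}\chi(s)\cos ms .$$

Note that $|\gamma'|\le3a$ on $(-a,a)$. In the circle of radius $\frac12$, replace the arc $y_2=\gamma(y_1)$ by $y_2=\gamma(y_1)\pm g(y_1)$. Since $g\to0$ in C², both images belong to $\mathcal S(A)$ for large $m$. Their difference $u$ satisfies $\|u\|_2^2\ge m^{-4}$ for large $m$, and its Fourier transform is

$$\hat u(\xi)=\int e^{-i(\xi_1s+\xi_2\gamma)}\,\frac{2\sin(\xi_2g)}{\xi_2}\,ds=\int_{-1}^1\!\int g\,e^{-i(\xi_1s+\xi_2(\gamma+zg))}\,ds\,dz .$$

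Let $j$ range over the odd integers with $|j|\le n$, and put $\Sigma=\bigcup_j\{\xi:|\xi_1-jm|\le6a|\xi|\}$. We claim that

$$\|\hat u\|_{L^2(\mathbb R^2\setminus\Sigma)}=O(m^{-n-1}), \tag{2.8}$$

with a constant depending on $n$, $a$ and $\chi$.

Let $\xi\notin\Sigma$ and $|\xi|\le m^2$. Expand the sine to order $n$; the remainder contributes $O(m^{-n-3})$. Only odd powers of $g$ occur, so the other terms are bounded multiples of the integrals $\int\chi^le^{-i((\xi_1-jm)s+\xi_2\gamma)}ds$ with $1\le l\le n$. The derivative of the phase has modulus at least $|\xi_1-jm|/2\ge c(|\xi|+m)$, and its higher derivatives are $O(|\xi|)$. Integration by parts gives $\hat u(\xi)=O(m^{-n-3})$.

Let $\xi\notin\Sigma$ and $|\xi|>m^2$. For large $m$ we have $|\xi_1|\ge5a|\xi|$, so the phase in the second formula for $\hat u$ has derivative at least $a|\xi|$ in modulus. Each integration by parts gains a factor $O(m/|\xi|)=O(|\xi|^{-1/2})$. Together the two cases prove (2.8).

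Take an even smooth function $0\le\phi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define

$$b_n(\xi)=\phi\Big(\frac{|\xi|}{m^{n+1}}\Big)\Big[1-\prod_j\Big(1-\phi\Big(\frac{\xi_1-jm}{6a|\xi|}\Big)\Big)\Big],\qquad \hat\kappa_n=b_n\hat G .$$

The function $b_n$ is even, takes values in $[0,1]$, and is supported in $m/2\le|\xi|\le2m^{n+1}$. It equals $1$ on $\Sigma\cap\{|\xi|\le m^{n+1}\}$. Since $\hat G\le\min(1,|\xi|^{-1})$, (2.8) gives

$$\|(1-b_n)\hat G\hat u\|_2\le m^{-n}\qquad\text{for large }m. \tag{2.9}$$

On a dyadic annulus $|\xi|\sim T$, the support of $b_n$ has area at most $C_naT^2$. There the derivatives of $b_n\hat G$ of order $l\le4$ are at most $C_nT^{-\alpha}(aT)^{-l}$. The constant $C_n$ does not depend on $a$ or $m$. If $am\ge4$, a dyadic partition of unity therefore gives

$$|\kappa_n(x)|\le C_n\sum_{T\ge m/4}\frac{aT^{2-\alpha}}{(1+aT|x|)^4}\le C_n'\,a^{\alpha-1}\frac{|x|^{\alpha-2}}{(1+|x|)^2}.$$

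Fix a small $\zeta_0>0$. Because $\alpha>1$, for each $n$ we can choose $a$ with $C_n'a^{\alpha-1}\le2^{-n}\zeta_0$. We then choose $m=m_n$ so large that the preceding estimates hold and the supports of the $b_n$ are disjoint. Write $u_n$ for the corresponding $u$.

Let $K$ be convolution with $k=G-\sum_n\kappa_n$. For small $\zeta_0$ it belongs to $\mathcal K(\alpha,\Lambda)$. Since $0\le\hat k\le(1-b_n)\hat G$, (2.9) gives $\|Ku_n\|_2\le m_n^{-n}$. By Lemma 1(a),

$$\mathcal M_K(m_n^{-n},\mathcal S(A))\ge c_*m_n^{-4}\qquad\text{for every }n .$$

This proves (iv), and with it the theorem. ∎

**Remark** Part (ii) determines the exponent, but not the lower-order factor. We also do not know whether the threshold at $\alpha=1$ is still $\Lambda=3$ when only convolution kernels are allowed.
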